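\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\non}{\mathrm{non}}

\begin{document}

\title{A Drift Proof of the Average Convergence Rate Theorem for Evolutionary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average convergence rate describes how quickly an evolutionary algorithm reduces its expected error. For discrete optimization, He and Lin related this rate to the spectral radius of a transition submatrix, using Gelfand's formula and the Perron--Frobenius theorem. This paper proves all four conclusions of their theorem without either result. The proof rests on one drift inequality, whose drift function is the point of a polytope nearest to the origin. The same inequality shows that the rate has a limit, bounds that limit, and supplies the required non-negative eigenvector.
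\end{abstract}

\section{Introduction}
An evolutionary algorithm (EA) reduces its expected error over the generations. By what factor does it do so in the long run? He and Lin~\cite{helin} introduced the average convergence rate $R(t)$ to measure this. Their main theorem compares $R(t)$ with $1-\rho(\mathbf{Q})$, where $\rho(\mathbf{Q})$ is the spectral radius of the matrix of transitions among non-optimal populations. The limit of $R(t)$ is never below this value, and equals it under random initialization. For a suitable initial distribution, equality holds in every generation.

Earlier approaches fall into three groups. The first combines Gelfand's spectral radius formula with the Perron--Frobenius theorem for non-negative matrices. It is taken in~\cite{helin}, and in \cite[Lemma 2]{scalability} for the probability of remaining non-optimal. The second expands the error in terms of eigenvalues, for triangular matrices in~\cite{analytic} and through the Jordan and Schur forms in~\cite{framework}. The third belongs to matrix theory. Tam and Wu \cite[Theorem 2.4]{tamwu} showed that the upper growth rate of a non-negative orbit is an eigenvalue with a non-negative eigenvector. That this rate is a true limit is proved in \cite[Appendix A]{tamschneider}. Obaya and Pituk~\cite{obaya} treated asymptotically constant matrices.

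The derivation in~\cite{helin} leaves its difficult steps to the two cited theorems. In the textbook treatment~\cite{meyer}, Gelfand's formula depends on the Jordan form, and the non-negative eigenvector comes from Perron's theorem for positive matrices and a limiting argument. The existence of $\lim R(t)$ for an arbitrary initial distribution is a third ingredient, which is used in the statement in~\cite{helin} but not proved there.

This paper replaces the three ingredients by one short argument. If a number $s$ has no non-negative left eigenvector, then a drift function forces the error to stay either exponentially above or exponentially below $s^t$. The matrix facts obtained in this way are the known ones of the third group; the contribution is the proof. Section~\ref{secDefinition} recalls the rate. Section~\ref{secAnalysis} states and proves the theorem. Section~\ref{secConnections} compares the proof with earlier methods, credits the ideas it uses and gives examples. Section~\ref{secConclusions} is a summary.

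\section{Definition and Notation}
\label{secDefinition}
Let an EA maximize or minimize a function $f$ with optimal value $f_{\opt}$, and let $\Phi_0,\Phi_1,\dots$ be its populations. The fitness $f(X)$ of a population $X$ is that of its best member. Put $f_t:=\mathrm{E}[f(\Phi_t)]$ and call $e_t:=|f_{\opt}-f_t|$ the \emph{error} in generation $t$.

\begin{definition}[\cite{helin}]
For $e_0>0$ and $t\ge1$, the \emph{average convergence rate} is
\begin{align}
R(t):=1-\left(\frac{e_t}{e_0}\right)^{1/t}.
\end{align}
\end{definition}

Vectors are columns, and inequalities between them are entrywise. A \emph{probability vector} has non-negative entries with sum $1$. A \emph{left eigenvector} of $\mathbf{Q}$ for $\lambda$ is a vector $\mathbf{v}\ne\mathbf{0}$ with $\mathbf{v}^T\mathbf{Q}=\lambda\mathbf{v}^T$. The \emph{spectral radius} $\rho(\mathbf{Q})$ is the largest modulus of a complex eigenvalue of $\mathbf{Q}$.

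\section{Analysis for Discrete Optimization}
\label{secAnalysis}
As in~\cite{helin}, the populations form a homogeneous finite Markov chain that never leaves the set of optimal populations once it is there. Let $S_{\non}$ be the set of non-optimal populations. For $X,Y\in S_{\non}$, define the entries of a matrix $\mathbf{Q}$ and of vectors $\mathbf{q}_t$ and $\mathbf{e}$ by
\begin{align*}
Q(X,Y):=\Pr(\Phi_{t+1}=Y\mid\Phi_t=X),\qquad
q_t(X):=\Pr(\Phi_t=X),\qquad
e(X):=|f_{\opt}-f(X)|>0.
\end{align*}
The difference $f_{\opt}-f(X)$ has constant sign on $S_{\non}$ and vanishes elsewhere. Therefore
\begin{align}
\label{equModel}
\mathbf{q}_{t+1}^T=\mathbf{q}_t^T\mathbf{Q},\qquad e_t=\mathbf{q}_t^T\mathbf{e}.
\end{align}
We use the weighted norm and its induced matrix norm
\begin{align}
\label{equNorm}
\|\mathbf{x}^T\|:=\sum_{X\in S_{\non}}|x(X)|\,e(X),\qquad
\|\mathbf{M}\|:=\sup_{\mathbf{x}\ne\mathbf{0}}\frac{\|\mathbf{x}^T\mathbf{M}\|}{\|\mathbf{x}^T\|},
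\end{align}
so that $e_t=\|\mathbf{q}_t^T\|$. This slightly corrects the definition in~\cite{helin}. We check after the proof that nothing is lost by the correction.

The following is Theorem 1 of~\cite{helin}. Its hypothesis that the EA is convergent is not needed and has been dropped.

\begin{theorem}
\label{theMain}
Suppose that $\mathbf{q}_0\ne\mathbf{0}$.
\begin{enumerate}
\item Every $t\ge1$ satisfies
\begin{align}
R(t)\ge1-\|\mathbf{Q}^t\|^{1/t}.
\end{align}
\item The sequence $R(t)$ converges, and
\begin{align}
\lim_{t\to\infty}R(t)\ge1-\rho(\mathbf{Q}).
\end{align}
\item If $\mathbf{q}_0>\mathbf{0}$ (random initialization), then
\begin{align}
\lim_{t\to\infty}R(t)=1-\rho(\mathbf{Q}).
\end{align}
\item The matrix $\mathbf{Q}$ has a left eigenvector $\mathbf{v}\ge\mathbf{0}$ for $\rho(\mathbf{Q})$. If $\mathbf{q}_0=\mathbf{v}/\sum_Xv(X)$ for any such $\mathbf{v}$ (particular initialization), then every $t\ge1$ satisfies
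\begin{align}
R(t)=1-\rho(\mathbf{Q}).
\end{align}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) We have $e_t=\|\mathbf{q}_0^T\mathbf{Q}^t\|\le e_0\|\mathbf{Q}^t\|$. Divide by $e_0>0$ and take $t$th roots.

2) The sequence $e_t^{1/t}$ is bounded, because $e_t\le\max_Xe(X)$. Take any $s$ with
\begin{align}
\label{equInterval}
\liminf_{t\to\infty}e_t^{1/t}\le s\le\limsup_{t\to\infty}e_t^{1/t}.
\end{align}
\emph{We claim that $\mathbf{v}^T\mathbf{Q}=s\mathbf{v}^T$ for some probability vector $\mathbf{v}$.}

If not, the convex hull of the rows of $\mathbf{Q}-s\mathbf{I}$ misses the origin. Let $\mathbf{y}^T$ be a point of this compact set at least Euclidean distance from the origin. For each row $\mathbf{a}^T$, the squared length of $\mathbf{y}+\theta(\mathbf{a}-\mathbf{y})$ on $0\le\theta\le1$ is smallest at $\theta=0$. Differentiating there gives $\mathbf{a}^T\mathbf{y}\ge\mathbf{y}^T\mathbf{y}>0$. Thus $(\mathbf{Q}-s\mathbf{I})\mathbf{y}>\mathbf{0}$.

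Multiply $\mathbf{y}$ by a positive constant so that $-\mathbf{e}\le\mathbf{y}\le\mathbf{e}$, and choose $\epsilon>0$ with $(\mathbf{Q}-s\mathbf{I})\mathbf{y}\ge\epsilon\mathbf{e}$. By (\ref{equModel}), the numbers $d_t:=\mathbf{q}_t^T\mathbf{y}$ obey the drift inequality
\begin{align}
\label{equDrift}
d_{t+1}\ge s\,d_t+\epsilon\,e_t,\qquad\text{where } e_t\ge|d_t|.
\end{align}
\begin{itemize}
\item Suppose that $d_k>0$ for some $k$. Induction gives $e_t\ge d_t\ge(s+\epsilon)^{t-k}d_k$ for $t\ge k$. So $\liminf e_t^{1/t}\ge s+\epsilon$.
\item Suppose that $d_t\le0$ for all $t$. Then (\ref{equDrift}) reads $|d_{t+1}|+\epsilon e_t\le s|d_t|$, and $t=0$ shows that $\epsilon\le s$. Hence $|d_{t+1}|\le(s-\epsilon)|d_t|$ and $\epsilon e_t\le s|d_t|\le s(s-\epsilon)^t|d_0|$. So $\limsup e_t^{1/t}\le s-\epsilon$.
\end{itemize}
Both cases contradict (\ref{equInterval}), which proves the claim.

Every point of the interval (\ref{equInterval}) is therefore an eigenvalue of $\mathbf{Q}$. There are only finitely many eigenvalues, so the interval is a single point $r$, and $r\le\rho(\mathbf{Q})$. Since $e_0^{1/t}\to1$, we obtain $R(t)\to1-r\ge1-\rho(\mathbf{Q})$.

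3) Let $\mathbf{z}$ be a complex left eigenvector for an eigenvalue of modulus $\rho(\mathbf{Q})$. As $\mathbf{q}_0>\mathbf{0}$, it can be scaled so that $|z(X)|\le q_0(X)$ for all $X$. The entries of $\mathbf{Q}^t$ are non-negative, so the triangle inequality gives
\begin{align}
\rho(\mathbf{Q})^t\,\|\mathbf{z}^T\|=\|\mathbf{z}^T\mathbf{Q}^t\|\le\|\mathbf{q}_0^T\mathbf{Q}^t\|=e_t.
\end{align}
Taking $t$th roots and limits yields $\rho(\mathbf{Q})\le r$. Hence $r=\rho(\mathbf{Q})$.

4) For the uniform distribution on $S_{\non}$, Step 3 gives $r=\rho(\mathbf{Q})$, so the claim in Step 2 provides $\mathbf{v}$. If $\mathbf{q}_0$ is instead a positive multiple of any such $\mathbf{v}$, then (\ref{equModel}) gives $e_t=\rho(\mathbf{Q})^te_0$, that is, $R(t)=1-\rho(\mathbf{Q})$.
\end{IEEEproof}

We now compare (\ref{equNorm}) with the definition in~\cite{helin}, which uses $|\mathbf{x}^T\mathbf{e}|$ in place of $\|\mathbf{x}^T\|$. With two or more non-optimal states, that expression is only a seminorm, and the supremum it induces (over non-zero denominators) may be infinite. The two expressions agree on non-negative vectors. Also $\|\mathbf{x}^T\mathbf{Q}^t\|\le\sum_X|x(X)|\,(\mathbf{Q}^t\mathbf{e})(X)$, with equality for coordinate vectors, so
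\begin{align}
\label{equMax}
\|\mathbf{Q}^t\|=\max_{X\in S_{\non}}\frac{(\mathbf{Q}^t\mathbf{e})(X)}{e(X)}.
\end{align}
Each of these ratios occurs in the supremum of~\cite{helin}. The first conclusion therefore implies the same bound under the original definition. The other conclusions do not mention a norm.

\section{Connections}
\label{secConnections}
Beyond elementary calculus, the proof uses two facts: a continuous function on a non-empty compact set has a minimum, and a square matrix has a finite non-empty set of complex eigenvalues. Reducible, periodic, non-diagonalizable and nilpotent matrices need no separate treatment.

If Gelfand's formula is granted, the third conclusion alone has a quick derivation: apply the formula to the norm $\mathbf{M}\mapsto\sum_{X,Y}q_0(X)|M(X,Y)|e(Y)$. This leaves the work inside the formula, and the limit in the second conclusion and the eigenvector in the fourth still require their own arguments. In the present proof, both results cited in~\cite{helin} come out as consequences. The Perron--Frobenius statement for $\mathbf{Q}$ is part of the fourth conclusion, and Gelfand's formula is the following corollary.

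\begin{corollary}
$\lim_{t\to\infty}\|\mathbf{Q}^t\|^{1/t}=\rho(\mathbf{Q})$.
\end{corollary}

\begin{IEEEproof}
By (\ref{equMax}), $\|\mathbf{Q}^t\|$ is the maximum of $e_t/e_0$ over the finitely many deterministic starts in $S_{\non}$. By the second conclusion, its $t$th root has a limit, which is at most $\rho(\mathbf{Q})$. The first and third conclusions give the reverse inequality.
\end{IEEEproof}

The individual ideas in the proof have known sources.
\begin{itemize}
\item The existence of $\mathbf{y}$ is an instance of Gordan's alternative~\cite{gordan}, and the nearest-point argument is its standard proof; see, for example, \cite[Appendix A]{naszodi}. Blackwell~\cite{blackwell} applied convex duality, in the form of the minimax theorem, to irreducible non-negative matrices.
\item Iterating a one-step inequality is the method of drift analysis~\cite{heyao,doerr}. It is applied to $e_t$ in \cite[Theorem 6]{framework}. Separating growth from decay by a Lyapunov function of indefinite sign is classical in stability theory~\cite{coppel}.
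\item Step 3 is the comparison made in~\cite{helin,scalability}, with the Perron vector replaced by a complex eigenvector. Passing to the moduli of its entries is a standard device, used for instance by Wielandt~\cite{wielandt}.
\end{itemize}
We know of no earlier source for their combination in Step 2.

Two examples illustrate the drift inequality. The first is the example of~\cite{helin}: the elitist (1+1) EA with onebit mutation on the OneMax function of $n$ bits. A string with $k$ zeros has error $k$, and its error falls by one with probability $k/n$. Thus $\mathbf{Q}\mathbf{e}=(1-\frac1n)\mathbf{e}$. For $0\le s<1-\frac1n$, inequality (\ref{equDrift}) holds with $\mathbf{y}=\mathbf{e}$, and the first case occurs. For $s>1-\frac1n$, it holds with $\mathbf{y}=-\mathbf{e}$, and the second case occurs. Only $s=1-\frac1n$ remains, in agreement with $R(t)=\frac1n$.

The second example shows why $\mathbf{y}$ must be allowed to take both signs. Let
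\begin{align}
\mathbf{Q}=\begin{pmatrix}3/4&0\\0&1/4\end{pmatrix},\qquad
\mathbf{e}=\begin{pmatrix}1\\1\end{pmatrix},\qquad s=\frac12.
\end{align}
The condition $(\mathbf{Q}-s\mathbf{I})\mathbf{y}>\mathbf{0}$ forces entries of opposite signs, and we may take $\mathbf{y}=(1,-1)^T$ and $\epsilon=1/4$. If the first state has positive initial probability, then $d_t$ is eventually positive and $R(t)\to1/4$. Otherwise $d_t$ stays negative and $R(t)=3/4$, so the second conclusion can be a strict inequality. For $\mathbf{q}_0=(1/2,1/2)^T$, the ratio $e_t/(\rho(\mathbf{Q})^te_0)$ tends to $1/2$. The third conclusion therefore cannot be strengthened to say that this ratio tends to $1$.

\section{Conclusions}
\label{secConclusions}
This paper has given a self-contained proof of the four conclusions of He and Lin's theorem, including the existence of the limit for every initial distribution with $\mathbf{q}_0\ne\mathbf{0}$. One drift inequality shows that each number between the lower and upper limits of $e_t^{1/t}$ is an eigenvalue with a non-negative left eigenvector. The rest follows from the finiteness of the spectrum and the triangle inequality.

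Like the original theorem, the argument concerns finite population spaces. Finiteness is used to construct and scale the drift function and to count the eigenvalues, so continuous optimization is not covered.

\end{document}
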